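\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Zad}{\mathcal{Z}_{ad}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

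\begin{document}
\begin{frontmatter}
\title{The Cost of Affine Mesh Motion in Shape Operator Learning\\
with Application to Navier--Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduced basis neural operators for shape optimization pull each PDE state back to a reference domain, usually by a deformation that is affine in the shape variable. We ask how much compressibility this choice gives up. For a diffusion problem in a $d$-dimensional periodic channel whose wall ranges over a small $C^s$ ball, $s>2$, the answer is exactly one derivative. Elastic extensions give Kolmogorov widths of order $n^{-(s-1/2)/(d-1)}$ in $H^1$, and for $d\ge3$ no affine extension does better. Harmonic coordinates give $n^{-(s+1/2)/(d-1)}$ for the states and both Jacobians at once. Already for a constant source, no uniformly bi-Lipschitz family of deformations improves on this rate.

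For steady Navier--Stokes flow, no such family passes the affine rate if the velocity is pulled back componentwise. We construct harmonic coordinates that slide along the wall according to a weighted Laplace--Beltrami equation. In these coordinates the Piola transform of the velocity has one more derivative than the wall itself, in two and three dimensions and at every Reynolds number, and its widths decay at the faster rate.
\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}

Surrogates for shape optimization under uncertainty must approximate PDE states that live on different domains. The usual approach is to choose, for each shape $z$, a deformation $\chi_z$ of a reference domain $\Omega_0$ onto the physical domain $\Omega_z$. One then approximates the pulled-back state $u(m,z)=\tu(m,z)\circ\chi_z$, where $m$ is an uncertain parameter. The shape derivative-informed neural operator (Shape-DINO) of Gong, Luo, O'Leary-Roseberry, Nicholson and Ghattas \cite{Gong} takes
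\begin{equation}\label{eq:dino}
 \chi_z(X)=X+\sum_{i=1}^{d_z}z_i\,\fd_i(X),
 \qquad
 u(m,z)\approx\bar u+\sum_{i=1}^{n}c_i(m,z)\,\phi_i ,
\end{equation}
with a reduced basis $\phi_i$ and coefficients $c_i$ computed by a neural network.

The design determines only the boundary values of the displacements $\fd_i$. In \cite{Gong} their interior values come from a vertical stretch or from an elastic extension, the latter chosen for mesh quality. Its authors point out that the Jacobian $D_zu$ depends on this interior motion. So does the rank $n$ needed for a given accuracy, and in their workflow $n$ is also the number of adjoint solves per training sample. This leads to the question studied here:
\begin{quote}
\emph{How much rank is lost by making the deformation affine in the shape, and which deformation recovers it?}
\end{quote}

\paragraph{Analytical challenges}
Three difficulties arise.
\begin{enumerate}
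\item \emph{Cancellation.} An affine deformation can be tuned so that $D_zu$ vanishes at one shape. Linearizing at a single shape therefore gives no lower bound.
\item \emph{Rearrangement.} A general deformation can move the features of a state around, so a lower bound must use information that survives this.
\item \emph{Incompressibility.} In three-dimensional flow, streamwise and spanwise wall corrugations create different boundary layers. One deformation has to remove both.
\end{enumerate}

\subsection{Contributions}

We measure compressibility by Kolmogorov widths over a $C^s$ ball of shapes, so that the estimates are uniform in the number $d_z$ of design variables.
\begin{itemize}
\item[(C1)] \emph{The exact rate for affine deformations.} For diffusion we determine the widths given by elastic extensions. No affine extension is better when $d\ge3$. The same holds for $d=2$, except possibly for extensions that are conformal along the whole wall (Theorem~\ref{thm:affine}).
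\item[(C2)] \emph{The exact rate for general deformations.} Harmonic coordinates gain one derivative, for states and Jacobians together. For a constant source, no uniformly bi-Lipschitz deformations gain more (Theorem~\ref{thm:harmonic}).
\item[(C3)] \emph{Coordinates for incompressible flow.} With the componentwise pullback of \cite{Gong}, no choice of deformations passes the affine rate (Theorem~\ref{thm:component}). We introduce \emph{balanced} harmonic coordinates, defined by linear scalar equations, in which the Piola transform gains the derivative (Theorem~\ref{thm:balanced}).
\end{itemize}

\subsection{Related Work}

\paragraph{Approximation on parametrized domains}
Known rates mostly rest on holomorphic dependence on an affine parametrization \cite{HPS,CSZ}. Harbrecht and Schwab \cite{HS} obtain expression rates for neural shape operators in this way, and remark that nonlinear encodings might be advantageous. Van Harten and Scarabosio \cite{vHS} exploit locality and compare two affine extensions. Cohen and DeVore \cite{CD} showed that holomorphic maps preserve width exponents up to a loss of about one, and Li and Zhang \cite{LZ} recently made the loss arbitrarily small. Starting from a $C^s$ ball in $W^{1,\infty}$, such transfer theorems give $H^1$ exponents up to $(s-1)/(d-1)$. Our upper bounds replace $s-1$ by $s-\frac12$ and $s+\frac12$, and for diffusion we prove matching lower bounds.

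\paragraph{Registration and the Piola transform}
Taddei \cite{Taddei} optimizes deformations numerically to improve compressibility and defines an associated width. Deformation-based operator learning is analyzed in \cite{XJT}. The Piola transform is a standard means of keeping pulled-back velocities divergence free \cite{LMR,CSZ}. We are not aware of earlier work in which it gains regularity, or of an earlier use of the wall equation \eqref{eq:balance}.

\paragraph{Harmonic coordinates}
Deformations with harmonic inverse are Winslow's grid generator \cite{Winslow}. It is a classical principle that scalar solutions are smoother relative to harmonic functions than relative to arbitrary coordinates. It appears in geometry \cite{DK}, in numerical homogenization \cite{OZ}, and in the higher-order boundary Harnack inequality \cite{DS}. The upper bound in (C2) combines this principle with weighted H\"older spaces in the style of \cite{GH} and with the mesh grading of boundary concentrated finite elements \cite{KM}. Two of our lower bounds count sign patterns of polynomials, a method due to Warren \cite{Warren}; see also \cite{MR}.

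\subsection{Layout of the Paper}

Section~\ref{sec:form} fixes the setting. Sections~\ref{sec:diff} and~\ref{sec:flow} state the results for diffusion and for flow, and Section~\ref{sec:concl} discusses their limits. The appendices contain the function spaces, the upper bounds and the lower bounds, in that order.

\section{Formulation and Motivation}\label{sec:form}

\subsection{Notation for Widths and Shapes}

The Kolmogorov width of a set $\cS$ in a Hilbert space $H$ is
\[
 d_n(\cS)_H=\inf_{\dim V\le n}\ \sup_{u\in\cS}\dist_H(u,V).
\]
We use $H=H^j(\Omega_0)$ with $j\in\{0,1\}$ and abbreviate
\[
 \delta_n=n^{-1/(d-1)} .
\]
Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n\ge1$.

Let $d\ge2$ and $\bT=\bR^{d-1}/\bZ^{d-1}$, and write $x=(x',x_d)$. Fix a noninteger $s>2$ and a small radius $r_0>0$. The shapes and domains are
\[
 \Zad=\{z:\|z\|_{C^s(\bT)}\le r_0\},\qquad
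 \Omega_z=\{x\in\bT\times\bR: z(x')<x_d<1\}.
\]
The graph $\Gamma_z$ of $z$ is the \emph{wall}, and $\{x_d=1\}$ is the \emph{top}. Reference points are written $X$, and a tilde marks a physical field. For a deformation $\chi$ we set
\[
 \xi=\chi^{-1},\qquad F=\nabla\chi,\qquad J=\det F,\qquad (g^{il})=F^{-1}F^{-T}.
\]
Repeated indices are summed.

\subsection{Mesh Motions}

\begin{definition}
A \emph{mesh motion} is a family of homeomorphisms $\chi_z:\overline\Omega_0\to\overline\Omega_z$, $z\in\Zad$, that map $\Gamma_0$ onto $\Gamma_z$ and are $L$-bi-Lipschitz with one constant $L$. It is \emph{affine} if $\chi_z=X+Ez$, where $E:C^{1+\gamma}(\bT)\to C^1(\overline\Omega_0;\bR^d)$ is linear and bounded for some $\gamma\in(0,1)$, and $Ez=ze_d$ on $\Gamma_0$.
\end{definition}

A general mesh motion may slide along the wall and need not be continuous in $z$. Expanding $z$ in a basis puts an affine motion in the form \eqref{eq:dino}. The standard affine motions all have $Ez=0$ on the top:
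\begin{itemize}
\item the \emph{stretch} $Ez=(1-X_d)ze_d$;
\item the \emph{Laplacian extension}, $\Delta Ez=0$;
\item the \emph{elastic extensions}, in which $Ez$ solves the Lam\'e system with smooth, possibly variable, coefficients $a_\mu>0$ and $a_\lambda\ge0$.
\end{itemize}

Let $\tu_0$ be the harmonic function on $\Omega_z$ that equals $0$ on the wall and $1$ on the top. The \emph{harmonic motion} is the inverse of $\xi=(x',\tu_0)$. Here the inverse of the deformation is harmonic, so the motion is not affine and differs from the Laplacian extension. Lemma~\ref{lem:winslow} shows that it is a mesh motion.

\subsection{The Diffusion Problem}

We consider a periodic version of the first example of \cite{Gong}:
\begin{equation}\label{eq:pde}
 -\nabla\cdot(e^{\widetilde m}\nabla\tu)=f\ \text{ in }\Omega_z,\qquad
 \tu=0\ \text{ on the wall},\qquad \tu=1\ \text{ on the top}.
\end{equation}
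As there, the parameter is prescribed on the reference domain, so $\widetilde m=m\circ\chi_z^{-1}$.

\begin{assumption}\label{ass}
Fix an integer $k>(s+1+d/2)/(d-1)$. The source $f$ is smooth on $\bT\times\bR$. The parameter ranges over a bounded set $\cK\subset C^{s+k}(\overline\Omega_0)$ that contains two different constants. The radius $r_0$ is small in terms of $d,s,k,\cK$ and the Lam\'e coefficients.
\end{assumption}

The smoothness of $m$ makes the shape the limiting factor. It is used only in the upper bounds. The set of states is
\[
 \cS(\chi)=\{u(m,z):m\in\cK,\ z\in\Zad\}.
\]
For derivative-informed training we also use the set $\cS^1(\chi)$. It consists of the states and all Jacobian actions $D_mu(m,z)\mu$ and $D_zu(m,z)\eta$ with $\|\mu\|_{C^{s+k}}\le1$ and $\|\eta\|_{C^s}\le1$.

\subsection{Example: A Single Fourier Mode}

Take $f=0$, $m=0$ and the Laplacian extension. At a constant shape $z=t$, and in the direction $\eta=\cos(\omega\cdot X')$, direct calculation gives
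\[
 D_zu\,\eta=\frac{\eta}{1-t}\Big(e^{-|\omega|X_d}-e^{-(1-t)|\omega|X_d}\Big),
\]
up to terms that are exponentially small in $|\omega|$. The first boundary layer comes from the mesh and the second from the PDE. They cancel at $t=0$ but at no other $t$, because an affine motion cannot adapt its decay rate to the current shape. The harmonic motion does adapt it.

\section{Optimal Mesh Motion for Diffusion}\label{sec:diff}

Assumption~\ref{ass} holds throughout this section.

\subsection{Affine Motions}

We call $F$ \emph{conformal} if $F^TF$ is a multiple of the identity.

\begin{theorem}[Widths for affine motions]\label{thm:affine}
\leavevmode
\begin{enumerate}
\item Let $\chi$ be affine. If $d=2$, assume that $\nabla\chi_b$ is nonconformal somewhere on $\Gamma_0$ for some smooth $b$ with $\|b\|_{C^s}\le r_0/2$. Then
\[
 d_n(\cS(\chi))_{H^j}\gtrsim\delta_n^{\,s+1/2-j}.
\]
\item For every $d\ge2$, the Laplacian and elastic extensions satisfy
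\[
 d_n(\cS(\chi))_{H^j}\asymp d_n(\cS^1(\chi))_{H^j}\asymp\delta_n^{\,s+1/2-j}.
\]
\item The stretch satisfies $d_n(\cS(\chi))_{H^j}\gtrsim\delta_n^{\,s-j}$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:updiff} and~\ref{app:affine}. For the first part, we place the same oscillation on the three base shapes $-b,0,b$ and take a weighted second difference of the states. This removes the unknown extension of the oscillation and leaves the boundary layers of the PDE.

\subsection{Harmonic Coordinates}

\begin{theorem}[Optimality of the harmonic motion]\label{thm:harmonic}
\leavevmode
\begin{enumerate}
\item The harmonic motion satisfies $d_n(\cS^1(\chi))_{H^j}\lesssim\delta_n^{\,s+3/2-j}$.
\item If $f\equiv1$, every mesh motion satisfies $d_n(\cS(\chi))_{H^j}\gtrsim\delta_n^{\,s+3/2-j}$. The constant depends on the motion only through $L$.
\end{enumerate}
\end{theorem}

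The proof is in Appendices~\ref{app:updiff} and~\ref{app:general}. The second part needs some condition on the data: for $f=0$ and constant $m$, the harmonic motion gives $u=X_d$ for every shape.

The experiment in \cite{Gong} uses a field $m$ that is only H\"older continuous. Such a field limits the widths by itself, but part of the gain survives in the shape Jacobian. The energy estimate controls $D_zu\,\eta$ in $H^1$ by $\|\eta\|_{H^{1/2}}$, and Appendix~\ref{app:rough} improves this as follows.

\begin{proposition}[Rough coefficients]\label{prop:rough}
Let $m\in C^\theta(\overline\Omega_0)$ with $0<\theta<1$. For the harmonic motion, all $z\in\Zad$ and all $\eta\in C^s(\bT)$,
\[
 \|D_zu(m,z)\eta\|_{H^1}\le C(\|m\|_{C^\theta})\,\|\eta\|_{H^{1/2-\theta}(\bT)} .
\]
\end{proposition}

\subsection{Consequences for Reduced Basis Neural Operators}

Every surrogate of the form \eqref{eq:dino} has worst-case error at least $d_{n+1}(\cS(\chi))$, whatever its network and training. Conversely, for any training distribution on $\cK\times\Zad$, optimality of the proper orthogonal decomposition (POD) bounds the sum of its eigenvalues beyond the $n$th by $d_n(\cS(\chi))^2$. Since mesh motions are uniformly bi-Lipschitz, reference and physical errors are equivalent. Table~\ref{tab} compares the resulting ranks.

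\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Mesh motion & $H^1$ width & Rank for error $\varepsilon$ when $d=3$, $s=5/2$\\
\midrule
Stretch & $\gtrsim\delta_n^{\,s-1}$ & $\gtrsim\varepsilon^{-4/3}$\\
Elastic & $\asymp\delta_n^{\,s-1/2}$ & $\asymp\varepsilon^{-1}$\\
Harmonic & $\asymp\delta_n^{\,s+1/2}$ & $\asymp\varepsilon^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{Widths and ranks for \eqref{eq:pde} with $f\equiv1$.}\label{tab}
\end{table}

\begin{remark}[Finite design spaces]
The upper bounds hold for every finite-dimensional subset of $\Zad$, with constants independent of $d_z$. The lower bounds for rank $n$ use shapes from a linear space of dimension $O(n)$. For a fixed $d_z$, the eventual decay can be faster.
\end{remark}

\section{Navier--Stokes Flow}\label{sec:flow}

Let $d\in\{2,3\}$ and normalize the viscosity to one. We consider periodic solutions of
\begin{equation}\label{eq:ns}
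 -\Delta\tv+\tv\cdot\nabla\tv+\nabla\widetilde p=f,\qquad
 \dv\tv=0\ \text{ in }\Omega_z,\qquad \tv=0\ \text{ on }\partial\Omega_z .
\end{equation}
The uncertain force ranges over a bounded subset $\cF$ of $C^\infty(\bT\times[-1,1];\bR^d)$. It need not be small, and solutions need not be unique. Let $\tv$ range over all $H^1$ weak solutions for all $f\in\cF$ and $z\in\Zad$. The componentwise and Piola pullbacks form the sets
\[
 \cV(\chi)=\{\tv\circ\chi_z\},\qquad
 \widehat\cV(\chi)=\{JF^{-1}(\tv\circ\chi_z)\}.
\]

\subsection{Componentwise Pullbacks}

For the pullback used in \cite{Gong}, leaving the affine class does not improve on the exponent of Theorem~\ref{thm:affine}.

\begin{theorem}[Widths for componentwise pullbacks]\label{thm:component}
There is $\tau_0>0$ with the following property. If $\cF$ contains a constant force $2\tau e_1$ with $0<\tau\le\tau_0$, then every mesh motion satisfies
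\[
 d_n(\cV(\chi))_{H^j}\gtrsim\delta_n^{\,s+1/2-j}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:flowlow}. A corrugated wall creates a vertical velocity that composition can relocate but cannot remove.

\subsection{Balanced Harmonic Coordinates}

A formal calculation suggests how to proceed. Perturb the wall under a shear flow $x_3e$ by $\eta=e^{i\omega x_1}$, $\omega>0$, and move the mesh by $\fd=(\fd_1,0,\eta e^{-\omega x_3})$, with $\fd_1$ independent of $x_2$. For $e=e_1$ the first variation of the Piola velocity vanishes. For $e=e_2$ it equals $x_3(\dv\fd)e_2$. Cancelling both requires $\dv\fd=0$, which makes the mesh slide along the wall. The next definition is a nonlinear version of this condition.

\begin{definition}
The \emph{balanced coordinates} on $\Omega_z$ are $\xi^d=\tu_0$ and harmonic functions $\xi^1,\dots,\xi^{d-1}$ with the following boundary values. The difference $\xi^i-x_i$ is periodic, vanishes on the top and has mean zero on the wall, and
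\begin{equation}\label{eq:balance}
 \dv_\Gamma\big(|\nabla\xi^d|\,\nabla_\Gamma\xi^i\big)=0\qquad\text{on }\Gamma_z .
\end{equation}
Here $\nabla_\Gamma$ and $\dv_\Gamma$ are the surface gradient and divergence.
\end{definition}

Finding $\xi$ takes $d$ scalar Laplace solves and $d-1$ linear solves on the wall. None of them involves the force or the flow, so one set of coordinates serves all samples at a given design.

\begin{theorem}[Gain of one derivative for the velocity]\label{thm:balanced}
Let $r_0$ be small in terms of $d$ and $s$ only. Then the inverses of the balanced coordinates form a mesh motion $\chi$, the set $\widehat\cV(\chi)$ is bounded in $C^{s+1}(\overline\Omega_0)$, and
\[
 d_n(\widehat\cV(\chi))_{H^j}\lesssim\delta_n^{\,s+3/2-j},
 \qquad
 d_n(\cV(\chi))_{H^j}\lesssim\delta_n^{\,s+1/2-j}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:sym} and~\ref{app:flowup}. Its main step shows that \eqref{eq:balance} makes the Christoffel symbols totally symmetric, up to a term with one more derivative. The roughest term in the transformed momentum equation is then a gradient up to a smoother remainder, and the pressure absorbs the gradient.

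The second estimate shows that Theorem~\ref{thm:component} is sharp. Since $F^{\pm1}$ is bounded in $C^1$, errors in the Piola velocity are equivalent to errors in the physical velocity, both in $L^2$ and in $H^1$.

\section{Conclusions}\label{sec:concl}

The interior mesh motion determines the convergence rate of a reduced basis. For diffusion, an elastic extension gains at least half a derivative over a stretch. Harmonic coordinates gain one more, which in general is the most that can be gained. For flow, balanced coordinates and the Piola transform give the same faster rate. The price is a few scalar elliptic solves and the inversion of $\xi$ for each design, and linearized solves when shape gradients are needed.

The results have limits. They concern small deformations of a periodic channel. They control the output rank, and say nothing about network size or the number of training samples. We prove no gain for the pressure and report no numerical experiments. Two questions remain open: whether planar affine motions that are conformal along the wall can pass the elastic rate, and whether the Piola rate is optimal among all mesh motions.

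\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Weighted H\"older Spaces}

All H\"older exponents below are positive nonintegers, and every inclusion comes with the corresponding norm bound.

We use classical Schauder theory in the following form \cite{ADN,GT,Galdi}. On a $C^t$ domain with $t>2$, consider the Dirichlet problems for the Laplace, Lam\'e and Stokes operators and the Neumann problem for the Laplacian. If the right-hand side is in $C^{t-2}$, the Dirichlet data in $C^t$ and the Neumann data in $C^{t-1}$, then the solution is in $C^t$ and the pressure is in $C^{t-1}$. For the Laplace and Lam\'e operators this remains true for $1<t<2$ if the right-hand side is the divergence of a $C^{t-1}$ field.

\subsection{Calculus and Elliptic Regularity}

Let $\varrho=X_d(1-X_d)$ and define the Banach spaces
\[
 \cX^t_l=\{v:\varrho^iv\in C^{t+i}(\overline\Omega_0)\ \text{for }0\le i\le l\}.
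\]
We write $\cX^t=\cX^t_k$, with $k$ as in Assumption~\ref{ass}. For the flow problem we take the smallest such $k$.

\begin{lemma}[Calculus]\label{lem:calc}
\leavevmode
\begin{enumerate}
\item $\cX^t_l$ is an algebra containing $C^{t+l}$. Superposition with a smooth function is a smooth map on it, with derivatives bounded on bounded sets.
\item Let $t>1$. Then $\cX^t_l\subset\cX^{t-1}_{l+1}$, and a bounded $v$ lies in $\cX^t_l$ if and only if $\nabla v\in\cX^{t-1}_l$.
\item Let $t>1$, $a\in\cX^{t-1}_{l+1}$ and $v\in\cX^t_l$. If $v=0$ on $\partial\Omega_0$, then $av\in\cX^t_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|\beta|=i$ we have
\[
 \partial^\beta(\varrho^iv)=\varrho^i\partial^\beta v+\sum_{|\alpha|<i}c_\alpha\varrho^{|\alpha|}\partial^\alpha v
\]
with smooth $c_\alpha$. By induction, $v\in\cX^t_l$ if and only if $\varrho^{|\alpha|}\partial^\alpha v\in C^t$ for all $|\alpha|\le l$. Part 1 now follows from the product rule, the chain rule and Taylor's formula.

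The inclusion in part 2 is immediate. The equivalence follows by induction from $\nabla(\varrho^iv)=\varrho^i\nabla v+i\varrho^{i-1}v\nabla\varrho$.

In part 3 we have $v/\varrho\in C^{t-1}$, and hence $v/\varrho\in\cX^{t-1}_l$. Also $\varrho a\in\cX^t_l$, and hence $\varrho\nabla a\in\cX^{t-1}_l$. Therefore $\nabla(av)=a\nabla v+(\varrho\nabla a)(v/\varrho)\in\cX^{t-1}_l$.
\end{proof}

\begin{lemma}[Elliptic regularity]\label{lem:ell}
Let $\cA$ be the Laplace or Lam\'e operator, let $t>1$ and let $v\in C^t(\overline\Omega_0)$. Suppose that $\cA v=\dv G$ with $G\in\cX^{t-1}_l$, or that $t>2$ and $\cA v\in\cX^{t-2}_l$. Then $v\in\cX^t_l$.
\end{lemma}

\begin{proof}
In both cases $\varrho^i\cA v\in C^{t+i-2}$ for $1\le i\le l$. Suppose that $v\in\cX^t_{i-1}$. The difference $\cA(\varrho^iv)-\varrho^i\cA v$ is a combination, with smooth coefficients, of $\varrho^{i-1}\nabla v$, $\varrho^{i-1}v$ and $(i-1)\varrho^{i-2}v$. So it lies in $C^{t+i-2}$. Since $\varrho^iv$ vanishes on the boundary, Schauder theory gives $\varrho^iv\in C^{t+i}$.
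\end{proof}

Thus, for $t>2$, the Dirichlet problem for $\cA$ with data in $\cX^{t-2}_l\times C^t$ has a unique solution in $\cX^t_l$. Likewise, the Stokes problem
\[
 \Delta v-\nabla p=G\in\cX^{t-2}_l,\qquad\dv v=0,\qquad v|_{\partial\Omega_0}=0
\]
has a unique solution in $\cX^t_l\times\cX^{t-1}_l/\bR$. To see this, apply the lemma first to $\Delta p=-\dv G$ and then to $v$.

\subsection{Widths of the Unit Ball}

\begin{lemma}[Widths]\label{lem:width}
Let $0<t\le s+1$ and $j<t$. The unit ball of $\cX^t$ has widths $d_n\lesssim\delta_n^{\,t+1/2-j}$ in $H^j$.
\end{lemma}

\begin{proof}
Let $j=0$. By the choice of $k$ there is $\vartheta$ with $1/d<\vartheta<(k-\frac12)/(t+k)$. Given $\delta\in(0,1)$, let $S_0$ be the set of points at distance less than $\delta$ from $\partial\Omega_0$. For $i\ge1$, let $S_i$ be the set where this distance lies in $[2^{i-1}\delta,2^i\delta)$. Divide each nonempty $S_i$ into $O(\delta^{1-d}2^{i(1-\vartheta d)})$ cells of diameter $O(2^{\vartheta i}\delta)$. There are $O(\delta^{1-d})$ cells in total.

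On the cells of $S_0$, Taylor polynomials approximate $v$ with error $O(\delta^t)$. On the other cells we use $\varrho^{-k}$ times a Taylor polynomial of $\varrho^kv$, with error $O((2^i\delta)^{-k}(2^{\vartheta i}\delta)^{t+k})$. These approximants lie in a fixed space of dimension $O(\delta^{1-d})$. The squared $L^2$ error is at most
\[
 C\delta^{2t+1}\sum_{i\ge0}2^{i(1+2\vartheta(t+k)-2k)}\le C\delta^{2t+1}.
\]

For $j=1$, apply this estimate to $(v,\nabla v)\in\cX^{t-1}$. The map $v\mapsto(v,\nabla v)$ embeds $H^1$ isometrically in $(L^2)^{d+1}$. Projecting the approximating space orthogonally onto the image does not increase the error.
\end{proof}

\section{Upper Bounds}

All bounds in this appendix are uniform in $z\in\Zad$ and in the uncertain parameter. For a physical field $\widetilde w$ with pullback $w$, the chain rule gives
\begin{equation}\label{eq:lap}
 (\Delta\widetilde w)\circ\chi=g^{il}\partial_i\partial_lw+\beta^i\partial_iw,
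 \qquad
 \beta=(\Delta\xi)\circ\chi=-F^{-1}g^{il}\partial_i\partial_l\chi .
\end{equation}
The second expression for $\beta$ follows by taking $\widetilde w=x$.

\begin{lemma}[Harmonic coordinates]\label{lem:winslow}
For small $\fb\in C^s(\bT;\bR^d)$ there is a diffeomorphism $\chi[\fb]$ with harmonic inverse that equals $X+\fb$ on $\Gamma_0$ and $X$ on the top. The map $\fb\mapsto\chi[\fb]-X\in\cX^s_{k+1}$ is smooth and vanishes at $\fb=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:lap}, we must solve $g^{il}\partial_i\partial_l\chi=0$. Its linearization at the identity is the Dirichlet problem for $\Delta$, so the implicit function theorem applies in $\cX^s_{k+1}$. The solution is $C^1$-close to the identity. It is therefore a diffeomorphism onto the region between the images of the two boundary components.
\end{proof}

By uniqueness for the Dirichlet problem, the harmonic motion is $\chi[ze_d]$. In particular $|\nabla\tu_0-e_d|\le Cr_0$.

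\subsection{Upper Bounds in Theorems~\ref{thm:affine} and~\ref{thm:harmonic}}\label{app:updiff}

By \eqref{eq:lap}, the state solves
\[
 g^{il}(\partial_i\partial_lu+\partial_im\,\partial_lu)+\beta^i\partial_iu=-e^{-m}f\circ\chi_z,
 \qquad u=X_d\ \text{ on }\partial\Omega_0 .
\]
For $t\in\{s,s+1\}$, the operator $\Delta+\nabla m\cdot\nabla$ with zero boundary values is an isomorphism onto $\cX^{t-2}$ from the corresponding subspace of $\cX^t$, uniformly over $\cK$. Indeed, the maximum principle and Schauder theory give a solution $v\in\cX^t_0$. If $v\in\cX^t_l$ with $l<k$, then $\nabla m\cdot\nabla v\in\cX^{t-2}_{l+1}$ by Lemma~\ref{lem:calc}, and so $v\in\cX^t_{l+1}$ by Lemma~\ref{lem:ell}.

For the Laplacian and elastic extensions, Lemma~\ref{lem:ell} shows that $E:C^s\to\cX^s$ is bounded. So $g-I$ is $O(r_0)$ in $\cX^{s-1}$ and $\beta$ is $O(r_0)$ in $\cX^{s-2}$. A Neumann series inverts the full operator for $t=s$. For the harmonic motion $\beta=0$, and the same series converges for $t=s+1$.

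In each case the operator and the right-hand side depend smoothly on $(m,z)\in C^{s+k}\times C^s$, with bounded first derivatives. Hence $\cS^1(\chi)$ is bounded in $\cX^s$ in the first case and in $\cX^{s+1}$ in the second. Lemma~\ref{lem:width} gives the upper bounds.\qed

\subsection{Proof of Proposition~\ref{prop:rough}}\label{app:rough}

Let a dot denote the derivative in the direction $\eta$. Put $a^{il}=Jg^{il}$ and $h=e^m\nabla u$. The $C^{1+\theta}$ estimate for divergence form equations \cite[Section~8.11]{GT} gives $h\in C^\theta$. For $\varphi\in C_c^\infty(\Omega_0)$, differentiating the weak form yields
\[
 \int e^ma^{il}\partial_l\dot u\,\partial_i\varphi
 =-\int\dot a^{il}h_l\,\partial_i\varphi+\int(Jf\circ\chi)^{\displaystyle\cdot}\,\varphi .
\]
Mollification at scale $\varrho/2$ splits $h=h'+h''$ with $|h'|\le C\varrho^\theta$ and $|\nabla h''|\le C\varrho^{\theta-1}$. Since $\partial_ia^{il}=J\beta^l=0$ for every shape, we have $\partial_i\dot a^{il}=0$. Integrate the term containing $h''$ by parts and use Hardy's inequality $\|\varphi/\varrho\|_{L^2}\le C\|\nabla\varphi\|_{L^2}$. As $|\dot a|+|\dot J|\le C|\nabla\dot\chi|$, we obtain
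\[
 \|\dot u\|_{H^1}\le C\big(\|\varrho^\theta\nabla\dot\chi\|_{L^2}+\|\dot\chi\|_{L^2}\big).
\]

Next, $\dot\chi=-F\,(\dot\xi\circ\chi)$. The field $\dot\xi$ is harmonic, vanishes on the top and equals $-\eta F^{-1}e_d$ on the wall, and $F^{\pm1}\in C^1$. For $\theta=0$, the energy estimate bounds the bracket by $C\|\eta\|_{H^{1/2}}$. For $\theta=1$, duality with $H^2$ regularity and the Caccioppoli inequality bound it by $C\|\eta\|_{H^{-1/2}}$. Complex interpolation gives the claim.\qed

\subsection{Symmetry of the Christoffel Symbols}\label{app:sym}

In the coordinates $x'$, equation \eqref{eq:balance} is a periodic divergence form equation whose coefficient matrix is $O(r_0)$-close to $I$ in $C^{s-1}$. Thus $\|\xi^i-x_i\|_{C^s(\Gamma_z)}\le Cr_0$ for $i<d$. The restriction $\xi|_{\Gamma_z}$ therefore has an inverse $X+\fb$ with $\|\fb\|_{C^s}\le Cr_0$. By uniqueness of harmonic functions, $\xi^{-1}=\chi[\fb]$. So the balanced coordinates define a mesh motion, and $F^{\pm1}-I$ is $O(r_0)$ in $\cX^{s-1}_{k+1}$.

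For the rest of this appendix, a physical field is said to lie in $\cX^t_l$ if its components, composed with $\chi$, do. The indices $a,b,c,e,h$ and the operators $\nabla,\dv,\curl,\Delta$ refer to physical coordinates unless marked with $X$. We write $(\curl G)_{ab}=\partial_aG_b-\partial_bG_a$. Physical differentiation maps $\cX^t$ to $\cX^{t-1}$ for $1<t\le s$. The unit field $\nu=\nabla\xi^d/|\nabla\xi^d|$ lies in $\cX^{s-1}$ and is normal to $\partial\Omega_z$.

\begin{lemma}[Div--curl regularity]\label{lem:divcurl}
Suppose that $G$ and $\curl G$ lie in $\cX^{s-2}$.
\begin{enumerate}
\item We have $G=\nabla q+G'$ with $q,G'\in\cX^{s-1}$.
\item If also $\dv G\in\cX^{s-2}$ and $G\cdot\nu\in C^{s-1}(\partial\Omega_z)$, then $G\in\cX^{s-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=F^T(G\circ\chi)$. Both $w$ and $\Sigma=\curl_Xw=F^T((\curl G)\circ\chi)F$ lie in $\cX^{s-2}$. Solve a Neumann problem on $\Omega_0$ to find $q\in C^{s-1}$ such that $w'=w-\nabla_Xq$ is divergence free and $w'_d=0$ on $\partial\Omega_0$. Then $\Delta_Xw'_l=\partial_i\Sigma_{il}$.

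The component $w'_d$ has zero Dirichlet data, so it lies in $C^{s-1}$. For $l<d$, the derivative $\partial_dw'_l=\partial_lw'_d+\Sigma_{dl}$ lies in $C^{s-2}(\overline\Omega_0)$. Neumann regularity then gives $w'_l\in C^{s-1}$. (Uniqueness up to constants in this class follows from Fourier series in $X'$.) Lemma~\ref{lem:ell} yields $w'\in\cX^{s-1}$. Hence $\nabla_Xq\in\cX^{s-2}$, and part 1 holds with $G'=F^{-T}w'$.

In part 2 we have $\Delta q\in\cX^{s-2}$ and $\partial_\nu q\in C^{s-1}(\partial\Omega_z)$. Neumann regularity on $\Omega_z$ gives $q\in C^s$. The Dirichlet problem for $g^{il}\partial_i\partial_l$ is solvable in $\cX^s$, since it is a small perturbation of the one for $\Delta_X$. By the maximum principle, $q\in\cX^s$.
\end{proof}

The Christoffel symbols in the physical frame are, up to sign, $T_{abc}=F_{ai}\,\partial_b\partial_c\xi^i$. They lie in $\cX^{s-2}_{k+1}$ and satisfy
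\[
 \partial_b\partial_c\xi^i=T_{abc}\,\partial_a\xi^i,\qquad T_{abc}=T_{acb},\qquad T_{abb}=0 .
\]
From $\partial_eF_{ai}=-T_{ahe}F_{hi}$ we get
\begin{equation}\label{eq:dT}
 \partial_eT_{abc}=F_{ai}\,\partial_b\partial_c\partial_e\xi^i-T_{ahe}T_{hbc},
 \qquad
 \partial_e\log J=-T_{aae}.
\end{equation}
Since $\xi$ is harmonic, the divergence and curl of each vector field $(T_{abc})_c$ are quadratic in $T$. They therefore lie in $\cX^{s-2}_{k+1}$. By the second identity in \eqref{eq:dT}, so does $\Delta J=J(\Delta\log J+|\nabla\log J|^2)$.

\begin{lemma}[Symmetry up to a smoother term]\label{lem:sym}
In balanced coordinates, $A_{abc}=T_{abc}-T_{bac}$ and $\nabla J$ lie in $\cX^{s-1}$.
\end{lemma}

\begin{proof}
Write $w=|\nabla\xi^d|$ and $B_a=A_{abc}\nu_b\nu_c$. We have $T_{bac}\nu_b\nu_c=w^{-1}\nu_c\,\partial_a\partial_c\xi^d=\partial_a\log w$, and so
\[
 B\cdot\nabla\xi^i=\nabla^2\xi^i(\nu,\nu)-\nabla\xi^i\cdot\nabla\log w .
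\]
On the wall, harmonicity gives $\nabla^2\xi^i(\nu,\nu)=-\Delta_\Gamma\xi^i-(\dv\nu)\partial_\nu\xi^i$. From $\dv(w\nu)=0$ we get $\dv\nu=-\partial_\nu\log w$. The normal derivatives cancel, which leaves
\[
 B\cdot\nabla\xi^i=-w^{-1}\dv_\Gamma(w\nabla_\Gamma\xi^i).
\]
This vanishes for $i<d$ by \eqref{eq:balance}, and for $i=d$ because $\xi^d$ is constant on the wall. Hence $B=0$ on the wall. Near the top, $\xi$ is smooth with uniform bounds, by reflection of $\xi-x$.

Apply Lemma~\ref{lem:divcurl}(2) to the field $(A_{abc}\nu_b)_c$, whose normal component is $B_a$. It gives $A_{abc}\nu_b\in\cX^{s-1}$. The symmetry of $T$ in its last two indices implies $A_{abc}=A_{acb}-A_{bca}$. Hence also $A_{abc}\nu_c\in\cX^{s-1}$. A second application of the lemma, now to $(A_{abc})_c$, gives $A\in\cX^{s-1}$. Finally, $T_{eaa}=0$ and \eqref{eq:dT} give $\partial_e\log J=-A_{aea}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:balanced}}\label{app:flowup}

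The energy identity bounds all weak solutions of \eqref{eq:ns} in $H^1$. For $d\le3$, the usual bootstrap with Stokes estimates \cite{Galdi} bounds $(\tv,\widetilde p)$ in $C^s\times C^{s-1}/\bR$.

Put $V^i=\tv\cdot\nabla\xi^i$, so that the Piola velocity is $\hv=JV$. Also put
\[
 H=\tv\cdot\nabla\tv-f,\qquad G_a=T_{abc}\,\partial_b\tv_c .
\]
Since $\xi$ is harmonic, $\Delta V^i=\nabla\xi^i\cdot(\Delta\tv+2G)$. Using $\Delta\tv=\nabla\widetilde p+H$ and \eqref{eq:lap}, and writing $p=\widetilde p\circ\chi$, we find
\begin{equation}\label{eq:piola}
 g^{lr}\partial_l\partial_r\hv^i-Jg^{il}\partial_lp
 =J\nabla\xi^i\cdot(H+2G)+2\nabla J\cdot\nabla V^i+V^i\Delta J .
\end{equation}
Moreover $\dv_X\hv=0$, and $\hv=0$ on $\partial\Omega_0$. The coefficients on the left are $O(r_0)$-close in $\cX^{s-1}$ to those of the Stokes operator. So for $t\in\{s,s+1\}$ and $l\le k$, this linear problem has a unique solution in $\cX^t_l\times\cX^{t-1}_l/\bR$ for each right-hand side in $\cX^{t-2}_l$. The smallness required of $r_0$ does not involve $\cF$.

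\paragraph{Regularity of order $s$}
Lemma~\ref{lem:calc}(3) gives $\hv\in\cX^s_0$. Suppose that $\hv\in\cX^s_l$ with $l<k$. Then $\hv$, $V$ and $\tv$ lie in $\cX^{s-1}_{l+1}$. So the right side of \eqref{eq:piola} lies in $\cX^{s-2}_{l+1}$, and $\hv\in\cX^s_{l+1}$. By induction $\hv\in\cX^s$ and $p\in\cX^{s-1}$. Lemma~\ref{lem:calc}(3) then gives $V,\tv\in\cX^s$.

\paragraph{Regularity of order $s+1$}
Now $H\in\cX^{s-1}$. By Lemma~\ref{lem:sym}, $\nabla J\cdot\nabla V\in\cX^{s-1}$. Since $V$ vanishes on the boundary and $\Delta J\in\cX^{s-2}_{k+1}$, Lemma~\ref{lem:calc}(3) gives $V\Delta J\in\cX^{s-1}$. For the remaining term, write
\[
 G_a=(T_{bca}+A_{abc})\,\partial_b\tv_c .
\]
The curl of $(T_{bca})_a$ lies in $\cX^{s-2}$, and so do $\nabla A$ and $\nabla^2\tv$. Hence $\curl G\in\cX^{s-2}$. By Lemma~\ref{lem:divcurl}(1), $G=\nabla q+G'$ with $q,G'\in\cX^{s-1}$.

After replacing $p$ by $p+2q$ and $G$ by $G'$, the right side of \eqref{eq:piola} lies in $\cX^{s-1}$. Existence for $t=s+1$ and uniqueness for $t=s$ give $\hv\in\cX^{s+1}$. Both width bounds now follow from Lemma~\ref{lem:width}.\qed

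\section{Lower Bounds}

\subsection{Test Shapes}

A \emph{profile} is a function of Schwartz class on $\{Y\in\bR^d:Y_d\ge-1\}$. Fix a real, radial, nonzero function $\widehat\phi\in C_c^\infty(\bR^{d-1})$ supported in $1\le|\omega|\le2$. Define the harmonic profile $P$ and its trace $\phi$ by
\[
 P(Y)=\int e^{i\omega\cdot Y'-|\omega|Y_d}\,\widehat\phi(\omega)\,d\omega,
 \qquad \phi=P(\cdot,0).
\]
For $R\ge1$ and an integer $N\ge1$, set
\[
 \ell=1/N,\qquad M=N^{d-1},\qquad \delta=\ell/R,\qquad
 \epsilon=c_0\delta^s,\qquad S=\bT\times(0,\ell).
\]
Let $p$ range over the lattice $\ell\bZ^{d-1}$, viewed as a subset of $\{x_d=0\}$. An \emph{array} is a $\bZ^{d-1}$-periodic family $a=(a_p)$ with $|a_p|\le1$. It has $M$ free entries. For an array $a$ and a profile $W$, put
\[
 z_a(x')=\epsilon\sum_pa_p\,\phi\Big(\frac{x'-p}{\delta}\Big),
 \qquad
 W_a(x)=\sum_pa_p\,W\Big(\frac{x-p}{\delta}\Big).
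\]
Then $\|z_a\|_{C^t}\le C_t\epsilon\delta^{-t}$. We fix $c_0\le1$ so that $\|z_a\|_{C^s}\le r_0/2$.

In each proof $R$ is fixed first, and $N$ is then taken large. The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in $a$. Given $n$, we take $M$ comparable to a large fixed multiple of $n$. Thus $\delta\asymp\ell\asymp\delta_n$. Note that $\epsilon\le\delta^2$.

The function $x_d-\epsilon P_a$ is harmonic. On $\partial\Omega_{z_a}$ it differs from $\tu_0$ by $O(\epsilon^2/\delta)$. The maximum principle gives
\begin{equation}\label{eq:u0}
 \tu_0=x_d-\epsilon P_a+O(\epsilon^2/\delta)\qquad\text{on }\Omega_{z_a}.
\end{equation}

We use two reductions repeatedly. First, if the elements of a set $\cS\subset H^1$ vanish on $\Gamma_0$, then
\begin{equation}\label{eq:poincare}
 d_n(\cS)_{L^2(S)}\le\ell^{\,j}\,d_n(\cS)_{H^j}.
\end{equation}
For $j=1$, project the approximating space onto the functions vanishing on $\Gamma_0$ and use Poincar\'e's inequality in $S$.

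Second, let $\tu_1$ solve $-\Delta\tu_1=f$ with zero boundary values, and put $u_i=\tu_i\circ\chi_z$. For constant $m$ the state is $u_0+e^{-m}u_1$. So $u_0$ and $u_1$ are fixed linear combinations of two states. Any space that approximates $\cS(\chi)$ therefore approximates them, up to a constant factor in the error.

\subsection{Lower Bounds in Theorem~\ref{thm:affine}}\label{app:affine}

\begin{lemma}[Sign arrays]\label{lem:gram}
Let $I$ be a periodic set of lattice points, with $M_I$ points per period. Let $W^p$, $p\in I$, be a periodic family in a fixed bounded set of profiles, with $\|W^p\|_{L^2(Y_d>0)}\ge c_1>0$. If $R$ is large, the functions $\sum_{p\in I}a_pW^p((\cdot-p)/\delta)$ with $a_p=\pm1$ form a set whose widths in $L^2(S)$ satisfy
\[
 d_n^2\ge\tfrac12c_1^2\,\delta^d(M_I-n).
\]
\end{lemma}

\begin{proof}
Let $\psi_p$ be the $M_I$ periodized summands, and divide their Gram matrix by $\delta^d$. As $R\to\infty$, the diagonal entries are at least $c_1^2-o(1)$ and the off-diagonal row sums tend to zero, uniformly in $N$. So all eigenvalues are at least $c_1^2/2$ for large $R$.

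For an $n$-dimensional space $V$, the average over all signs of $\dist(\sum a_p\psi_p,V)^2$ equals $\sum\dist(\psi_p,V)^2$. This is at least the sum of the $M_I-n$ smallest eigenvalues of the Gram matrix.
\end{proof}

\paragraph{Choice of the base shape}
We need a smooth $b$ with $\|b\|_{C^s}\le r_0/2$ such that $\nabla\chi_b$ is nonconformal at some point of $\Gamma_0$. If $d\ge3$, any nonconstant $b$ will do, because the tangential block of $F^TF$ is $I+\nabla b\otimes\nabla b$.

If $d=2$, this is the hypothesis of part 1. We verify it for the extensions of part 2, with a constant $b\ne0$. On $\Gamma_0$ we have $Fe_1=e_1$ and $\det F>0$. Conformality along $\Gamma_0$ would thus force $\nabla Eb=0$ there. Integration by parts would then show that $Eb$ has zero Dirichlet or elastic energy. Since $Eb$ vanishes on the top, it would vanish identically, which contradicts $b\neq0$.

\paragraph{Expansion in the physical domain}
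Let $\sigma\in\{-1,0,1\}$, and let $U_\sigma$ be a smooth extension of the function $\tu_0$ of the shape $\sigma b$. On $\Gamma_{\sigma b}$ we have
\[
 \nabla U_\sigma=q_\sigma(x')\,(e_d-\sigma\nabla b)
\]
with $q_\sigma$ smooth and positive. Put $y=x_d-\sigma b(x')$. Let $\mu=\mu(\omega,\sigma,p)$ be the root with positive real part of
\[
 (i\omega+\mu\sigma\nabla b(p))\cdot(i\omega+\mu\sigma\nabla b(p))+\mu^2=0 .
\]
Define the profile $P^{\sigma,p}$ like $P$, with $\mu$ in place of $|\omega|$, and set
\[
 \Psi(x)=\sum_pa_p\,q_\sigma(p)\,P^{\sigma,p}\Big(\frac{x'-p}\delta,\frac y\delta\Big).
\]
Each summand would be harmonic if $b$ were replaced by its tangent plane at $p$. Since $|\nabla b(x')-\nabla b(p)|\le C|x'-p|$ and the profiles decay rapidly,
\[
 |\Delta\Psi|\le C\delta^{-1}(1+|y|/\delta)^{-3}\qquad\text{on }\Omega_{\sigma b+z_a}.
\]

Let $\tu_0$ now belong to the shape $\sigma b+z_a$. On its wall, both $U_\sigma$ and $\epsilon\Psi$ equal $q_\sigma z_a+O(\epsilon\delta)$. On the top, $\Psi=O(\delta)$. In the domain $\Delta U_\sigma=O(\epsilon^2)$, because this smooth function vanishes on $\Omega_{\sigma b}$. The barrier $\Theta=\tu_0/(\delta+\tu_0)$ takes values in $[0,1]$ and satisfies
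\[
 -\Delta\Theta=\frac{2\delta|\nabla\tu_0|^2}{(\delta+\tu_0)^3}\ge c\,\delta^{-2}(1+|y|/\delta)^{-3}.
\]
Comparison with $C\epsilon\delta\,(\Theta+2-x_d^2)$ yields
\begin{equation}\label{eq:expand}
 \tu_0=U_\sigma-\epsilon\Psi+O(\epsilon\delta).
\end{equation}

\paragraph{Expansion in the reference domain}
We compose \eqref{eq:expand} with $\chi_{\sigma b}+Ez_a$ on $S$. We have $|\nabla Ez_a|\le C\epsilon\delta^{-1-\gamma}$, and $Ez_a=z_ae_d$ on $\Gamma_0$. Hence $|Ez_a|\le C\epsilon\delta^{-\gamma}=o(\delta)$ on $S$. It follows that
\begin{align*}
 U_\sigma(\chi_{\sigma b}+Ez_a)&=U_\sigma\circ\chi_{\sigma b}+q_\sigma\,(e_d-\sigma\nabla b)\cdot Ez_a+O(\epsilon\delta^{1-\gamma}),\\
 \Psi(\chi_{\sigma b}+Ez_a)&=\Psi\circ\chi_{\sigma b}+o(1),
\end{align*}
where $q_\sigma$ and $\nabla b$ are evaluated at $X'$.

In the coordinates $(x',y)$, the $C^1$ map $\chi_{\sigma b}$ equals $(X'+X_d\kappa',X_d\kappa_d)+o(\delta)$ on $S$. Here $\kappa=\kappa(X')$ is continuous, and $\kappa_d>0$ by the bi-Lipschitz property. Uniform continuity and the decay of the profiles give
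\[
 \Psi\circ\chi_{\sigma b}=q_\sigma(X')\sum_pa_pW^{\sigma,p}\Big(\frac{X-p}\delta\Big)+o(1).
\]
The profile $W^{\sigma,p}$ is defined like $P$, with $|\omega|$ replaced by $\lambda_\sigma=\mu\kappa_d(p)-i\omega\cdot\kappa'(p)$. Let $F=\nabla\chi_{\sigma b}(p)$ and $\zeta=(i\omega,-\lambda_\sigma)$. Then $\zeta=F^T(i\omega+\mu\sigma\nabla b(p),-\mu)$, so
\begin{equation}\label{eq:null}
 g^{il}\zeta_i\zeta_l=0 .
\end{equation}

\paragraph{The second difference}
With weights $(\alpha_{-1},\alpha_0,\alpha_1)=(1,-2,1)$, define
\[
 w_a=\sum_\sigma\alpha_\sigma\,q_\sigma^{-1}\,u_0(\sigma b+z_a),
 \qquad
 W^p=\sum_\sigma\alpha_\sigma W^{\sigma,p}.
\]
The terms containing $Ez_a$ are affine in $\sigma$, so they cancel. Thus on $S$
\[
 w_a=w_*-\epsilon\sum_pa_pW^p\Big(\frac{X-p}\delta\Big)+o(\epsilon),
\]
with $w_*$ independent of $a$.

The profile $W^p$ is defined, and continuous in $p$, for all $p\in\Gamma_0$. Suppose that it vanishes for $Y_d>0$. Then $e^{-\lambda_1Y_d}+e^{-\lambda_{-1}Y_d}=2e^{-|\omega|Y_d}$ for all $Y_d>0$ and all $\omega$ on some sphere. This forces $\lambda_1=|\omega|$ on that sphere. The real and imaginary parts of \eqref{eq:null} then show that $g$ is a multiple of $I$, so $\nabla\chi_b(p)$ is conformal.

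By the choice of $b$, there is therefore a fixed ball in $\Gamma_0$ on which $\|W^p\|_{L^2(Y_d>0)}\ge c_1>0$. Let $I$ consist of the lattice points in this ball and their periodic copies, so that $M_I\gtrsim M$. Take sign arrays supported on $I$, and choose $N$ with $3n+1\le M_I/2$. Lemma~\ref{lem:gram} gives $d_{3n}(\{w_a\})_{L^2(S)}\gtrsim\epsilon\delta^{1/2}$, because the remainder has norm $o(\epsilon\delta^{1/2})$ and $w_*$ costs one dimension.

On the other hand, $d_{3n}(\{w_a\})_{L^2(S)}\lesssim d_n(\cS(\chi))_{L^2(S)}$, since $w_a$ is built with three fixed bounded multipliers. By \eqref{eq:poincare}, $d_n(\cS(\chi))_{H^j}\gtrsim\epsilon\delta^{1/2-j}$. This proves part 1 and completes part 2.

\paragraph{The stretch}
By \eqref{eq:u0} and interior estimates, $\tu_0-x_d$ is $O(\epsilon\delta)$ in $C^1(\{\frac14<x_d<\frac34\})$. Hence
\[
 u_0=X_d+(1-X_d)z_a+O(\epsilon\delta)\qquad\text{in }C^1\big(\bT\times(\tfrac13,\tfrac23)\big).
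\]
Apply the proof of Lemma~\ref{lem:gram} on this strip to the functions $(1-X_d)(\nabla^j\phi)((X'-p)/\delta)$. Their Gram eigenvalues are $\gtrsim\delta^{d-1}$. This gives $d_n\gtrsim\epsilon\delta^{-j}$ when $n+1\le M/2$, which is part 3.\qed

\subsection{Lower Bound in Theorem~\ref{thm:harmonic}}\label{app:general}

We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: if $r\ge n$, then $r$ real polynomials of degree at most $D$ in $n$ variables realize at most $(8eDr/n)^n$ sign vectors in $\{-1,0,1\}^r$.

The next lemma says that the peak heights of $W_a$ carry more information than a bi-Lipschitz map can hide.

\begin{lemma}[Rearranged profiles]\label{lem:count}
Let $W$ be a real profile that is not identically zero for $Y_d>0$, and let $L\ge1$. There are $R$, $N_0$ and $c>0$ with the following property. Let $N\ge N_0$ and $n\le cM$, let $\chi$ be a mesh motion with constant $L$, and let $G:\bR^n\to L^1(S)$ be a polynomial map of degree at most two. Then some array $a$ satisfies
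\[
 \|W_a\circ\chi_{z_a}-G(\vartheta)\|_{L^1(S)}\ge c\,\ell\qquad\text{for all }\vartheta\in\bR^n .
\]
\end{lemma}

\begin{proof}
Normalize $\sup_{Y_d\ge0}|W|=1$. Consider the $K^M$ arrays with entries in $\{1/K,2/K,\dots,1\}$. The integer $K=K(L,d)$ is fixed at the end.

\emph{Fixing the positions.}
Let $p_a=(p,z_a(p))$ and $y_p(a)=\chi_{z_a}^{-1}(p_a)\in\Gamma_0$. Divide $\Gamma_0$ into $C(L,d)M$ equal cubes of diameter at most $\ell/(8L)$. For neighboring lattice points $p,p'$ we have $|y_p-y_{p'}|\le2L\ell$. List the lattice points of one period along a path of neighbors. This shows that the cubes containing the points $y_p$ can be chosen in at most $C_1^M$ ways, with $C_1=C_1(L,d)$. So there are a set $\mathfrak A$ of at least $(K/C_1)^M$ arrays and points $\bar y_p\in\Gamma_0$ such that
\[
 |y_p(a)-\bar y_p|\le\ell/(8L)\qquad\text{for all $p$ and all }a\in\mathfrak A .
\]
Let $B_p\subset S$ be the half-ball with center $\bar y_p$ and radius $\ell/(4L)$. For $a\in\mathfrak A$,
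\[
 \Omega_{z_a}\cap B\big(p_a,\ell/(8L^2)\big)\subset\chi_{z_a}(B_p)\subset B(p_a,3\ell/8).
\]
In particular the $B_p$ are disjoint. Since $W$ decays rapidly and $\epsilon/\delta\to0$, we can choose $R$ and then $N_0$ so that
\[
 \Big|\sup_{B_p}|W_a\circ\chi_{z_a}|-a_p\Big|\le\frac1{8K}.
\]

\emph{Reading the heights.}
The function $W_a\circ\chi_{z_a}$ has Lipschitz constant at most $CLR/\ell$. Divide each $B_p$, in the same way, into $Q$ cells on which these functions oscillate by at most $1/(8K)$. We can do this with cells of volume at least $\ell^d/C_2$, where $Q$ and $C_2$ do not depend on $N$. For $h\in L^1(S)$, let $\Lambda_p(h)$ be the largest absolute value of the mean of $h$ over a cell of $B_p$. Then
\[
 |\Lambda_p(W_a\circ\chi_{z_a})-a_p|\le\frac1{4K},
 \qquad
 \sum_p|\Lambda_p(h)-\Lambda_p(h')|\le C_2\ell^{-d}\|h-h'\|_{L^1(S)} .
\]
Suppose that the conclusion fails, with $c\le1/(8KC_2)$. Note that $\ell=M\ell^d$. For each $a\in\mathfrak A$ there is then a $\vartheta$ such that $|\Lambda_p(G(\vartheta))-a_p|<1/(2K)$ for at least $M/2$ indices $p$. At those indices, rounding $\Lambda_p(G(\vartheta))$ to the nearest allowed entry returns $a_p$.

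\emph{Counting.}
The rounded array is determined by the signs of at most $2KQM$ quadratic polynomials in $\vartheta$, namely the cell means minus the thresholds $\pm(i+\frac12)/K$. By Warren's theorem there are at most $(32eKQM/n)^n$ rounded arrays. For small $c$ this is at most $2^M$. Each rounded array agrees in at least half of its entries with at most $2^MK^{M/2}$ arrays. Therefore
\[
 (K/C_1)^M\le4^MK^{M/2},
\]
which is false once $K>16C_1^2$.
\end{proof}

Now let $f\equiv1$ and define $\Phi(t_0,t_1)=t_1-\frac12t_0(1-t_0)$. On $\Omega_{z_a}$, put $w=\Phi(\tu_0,\tu_1)$ and $h=x_d-\tu_0$. Then
\[
 \Delta w=|\nabla\tu_0|^2-1=-2\partial_dh+|\nabla h|^2 .
\]
So $w+x_dh-\frac12h^2$ is harmonic. It equals $\frac12z_a^2$ on the wall and $0$ on the top. Together with \eqref{eq:u0}, this gives
\[
 \Phi(u_0,u_1)=\epsilon\delta\,W_a\circ\chi_{z_a}+O(\epsilon^2)\quad\text{on }S,
 \qquad W=-Y_dP .
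\]

Let $V$ be an $n$-dimensional space. Suppose that for every $a$ there are $v_0,v_1\in V$ with $\|u_i-v_i\|_{L^2(S)}\le\varepsilon$. Since $0\le u_0\le1$,
\[
 \|\Phi(u_0,u_1)-\Phi(v_0,v_1)\|_{L^1(S)}\le3\varepsilon\ell^{1/2}+\varepsilon^2 .
\]
The map $(v_0,v_1)\mapsto\Phi(v_0,v_1)/(\epsilon\delta)$ is quadratic in $2n$ variables. For large $N$ with $2n\le cM$, Lemma~\ref{lem:count} gives $3\varepsilon\ell^{1/2}+\varepsilon^2\ge\frac c2\epsilon\delta\ell$. Hence $\varepsilon\gtrsim\epsilon\delta\ell^{1/2}\asymp\delta_n^{\,s+3/2}$, and \eqref{eq:poincare} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:component}}\label{app:flowlow}

Define the profile $P^\sharp$ like $P$, with the extra factor $-i\omega_1/|\omega|$ in the integrand. It is harmonic and satisfies $\partial_dP^\sharp=\partial_1P$. The vector profile
\[
 Z=-Pe_1+Y_d\nabla P^\sharp
\]
is divergence free, satisfies $\Delta Z=2\nabla\partial_1P$, and equals $-\phi e_1$ at $Y_d=0$. Therefore
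\[
 U=\tau\big(x_d(1-x_d)e_1+\epsilon Z_a\big)
\]
solves the Stokes equations with force $2\tau e_1$. Its trace on $\partial\Omega_{z_a}$ is $O(\epsilon^2/\delta)$ in $L^\infty$ and $O(\epsilon^2/\delta^2)=O(\epsilon)$ in $C^1$. Since $Z_a$, $x_d\nabla Z_a$ and $\epsilon\nabla Z_a$ are bounded, we also have $|U\cdot\nabla U|\le C\epsilon$.

Let $\tv$ solve \eqref{eq:ns} with the same force, and put $r=\tv-U$. Then $r$ solves the Stokes equations with force
\[
 -\big(\tv\cdot\nabla r+r\cdot\nabla U+U\cdot\nabla U\big).
\]
Both $\|\tv\|_{H^1}$ and $\|U\|_{H^1}$ are at most $C\tau$, with $C$ independent of $R$ and $N$. The Stokes energy estimate and the embedding $H^1\subset L^4$ give
\[
 \|r\|_{H^1}\le C\epsilon+C\tau\|r\|_{H^1}.
\]
For small $\tau_0$, it follows that $\|r\|_{H^1}\le C\epsilon$. Integrating from the wall,
\[
 \|r\circ\chi_{z_a}\|_{L^2(S)}\le C\big(\ell^{1/2}\epsilon^2/\delta+\ell\epsilon\big)=o(\epsilon\ell^{1/2}).
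\]

The last component of $\tv\circ\chi_{z_a}$ is thus $\tau\epsilon\,W_a\circ\chi_{z_a}$ with $W=Y_d\,\partial_1P$, up to an error of size $o(\epsilon\ell)$ in $L^1(S)$. Lemma~\ref{lem:count} with a linear map $G$, followed by the Cauchy--Schwarz inequality, gives
\[
 d_n(\cV(\chi))_{L^2(S)}\gtrsim\epsilon\ell^{1/2}\asymp\delta_n^{\,s+1/2}.
\]
Now \eqref{eq:poincare} completes the proof.\qed

\end{document}
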